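# Multi-label Multiple Kernel Learning by Sampling and Averaging: The Exact Number of SVM Calls per Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label multiple kernel learning (ML-MKL) seeks one combination of $s$ base kernels that serves $m$ classes. Bucak, Jin and Jain proposed minimizing the objective of the worst class, in order to make the number of SVM calls sublinear in $m$. We determine the cost of this problem for wrapper methods, which see the kernels only through the answers of the solver. With no assumption on the scale or conditioning of the kernels, $rm+\tilde O(r^2s^{3/2}\sqrt m)$ calls suffice to come arbitrarily close to the approximation ratio $1+1/r$. Conversely, if $s$ is a sufficiently large constant and $m\to\infty$, no randomized wrapper with $cm$ calls, $c<r+1$, attains a fixed smaller ratio, even with small constant probability. In this regime, ratio $1+\varepsilon$ therefore costs exactly $\lceil1/\varepsilon\rceil$ calls per class whenever $1/\varepsilon$ is not an integer. For deterministic wrappers with $c\ge3$ calls per class and large $m$, the best ratio is $\Theta(1+(\ln s)/c)$. For the sum of the class objectives, one call per class asymptotically suffices at every fixed accuracy.

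## 1 Introduction

An image can be described by many kinds of features, and multiple kernel learning (MKL) is a standard way of weighting the resulting kernels. Many MKL algorithms are *wrappers*: they pass a weighted kernel to an SVM solver, examine the solution, and revise the weights. Examples include the semi-infinite programming method [2], SimpleMKL [3] and second order methods [4]. When $m$ classes share the weights [5], a single evaluation of the objective takes $m$ solver calls.

Bucak, Jin and Jain [1] replaced the sum of the class objectives by their maximum and sampled one class per iteration. They state a duality gap of $O(nm^{1/3}\sqrt{(\ln m)/T})$ after $T$ calls on $n$ examples. That bound uses a smoothing probability of $m^{2/3}>1$, and a standard search argument shows that it cannot hold in general (Section 3.2). The question that remains is how many calls per class are needed.

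The closest results concern the maximum of $m$ general convex functions. For 1-Lipschitz functions on the Euclidean unit ball, [6] reaches additive error $\varepsilon$ with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ evaluations and proves that $\Omega(m\varepsilon^{-2/3})$ are necessary. For functions that are also 1-smooth, [7] needs $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ evaluations on the ball or the simplex. These upper bounds depend on regularity constants, and the lower bounds are not built from SVMs. Neither identifies the constant in front of $m$. Clarkson's method [8] needs no regularity constants, but its number of passes grows with the dimension. The oracle complexity of covering linear programs is studied in [9]. Linear constraints do not capture our setting, since one call would reveal such a constraint completely.

In this work we find the exact constant for worst-class ML-MKL with relative error, when $m$ is large and the number of kernels is fixed but arbitrary. The best ratio is a step function of the number of calls per class, so a fraction of a pass over the classes gains nothing. We also show that randomization saves a factor of order $\ln s$, and that the maximum is more expensive to optimize than the sum.

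Several ingredients come from earlier work. Sampling constraints and retaining the violators is due to Clarkson [8]. We stop this process after $r$ passes and average its iterates. Hiding the links of a chain in random component functions follows [6]. We realize chains by SVMs and take a product of them to obtain the sharp constant. The deterministic bounds adapt the multiplicative updates and nested-set adversaries of online covering [10, 11].

Section 2 gives the model, the algorithm and the main results. Section 3 constructs the hard instances and proves the lower bounds. Section 4 concludes. The remaining proofs are in the supplement.

## 2 ML-MKL with an SVM Solver

An instance consists of label vectors $\mathbf y^1,\dots,\mathbf y^m\in\{-1,+1\}^n$ and positive semidefinite matrices $\mathbf K^1,\dots,\mathbf K^s\in\mathbb R^{n\times n}$, with $s\ge2$. Let $\mathcal P$ be the probability simplex in $\mathbb R^s$. Write $\mathbf K(\mathbf p)=\sum_ap_a\mathbf K^a$ and $\mathbf p(S)=\sum_{a\in S}p_a$. The SVM objective of class $k$ is

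$$J_k(\mathbf p)=\max_{\boldsymbol\alpha\in[0,C]^n}\ \mathbf 1^\top\boldsymbol\alpha-\tfrac12(\boldsymbol\alpha\circ\mathbf y^k)^\top\mathbf K(\mathbf p)(\boldsymbol\alpha\circ\mathbf y^k).\tag1$$

The minimax problem of [1] is

$$\mathrm{OPT}=\min_{\mathbf p\in\mathcal P}F(\mathbf p),\qquad F(\mathbf p)=\max_{1\le k\le m}J_k(\mathbf p).\tag2$$

The *ratio* of an output $\mathbf q\in\mathcal P$ is $F(\mathbf q)/\mathrm{OPT}$. The *sum problem* has $\sum_kJ_k$ in place of $F$.

A wrapper knows $n,m,s,C$ and all the labels, and learns about the kernels only through calls. A *call* $(k,\mathbf p)$ returns

- the maximizer $\boldsymbol\alpha$ of (1), taken of least norm if it is not unique;
- the entries $K^a_{ij}$ for every $a$ and every pair $i,j$ in the support of $\boldsymbol\alpha$.

Computation between calls is free. The answer determines $J_k(\mathbf p)$ and the nonnegative vector $\mathbf g$ given by

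$$g_a=\tfrac12(\boldsymbol\alpha\circ\mathbf y^k)^\top\mathbf K^a(\boldsymbol\alpha\circ\mathbf y^k).$$

Our algorithms, like that of [1], use only $J_k(\mathbf p)$ and $\mathbf g$. Our lower bounds allow the full answer.

**Proposition 1.** *For $\mathbf p,\mathbf q\in\mathcal P$ and the vector $\mathbf g$ of the call $(k,\mathbf p)$:*

1. *$J_k$ is positive and convex, and $-\mathbf g$ is a subgradient at $\mathbf p$.*
2. *If $\lambda\ge1$ and $\mathbf q\ge\mathbf p/\lambda$ coordinatewise, then $J_k(\mathbf q)\le\lambda J_k(\mathbf p)$.*
3. *If $\Lambda\ge2$ and $J_k(\mathbf p)\ge\Lambda J_k(\mathbf q)$, then $\mathbf g\ne0$ and $\mathbf g^\top\mathbf q\ge\Lambda\,\mathbf g^\top\mathbf p$.*

By item 2, the average kernel $\mathbf p=\mathbf 1/s$ has ratio at most $s$ and requires no calls. A sublinear number of calls cannot reliably improve on it.

**Proposition 2.** *For every $\rho\ge1$ and every randomized wrapper with $T$ calls, there is an instance on which it attains ratio at most $\rho$ with probability at most $T/m+\rho/s$. The same holds for the sum problem.*

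### 2.1 An Averaging Framework for the Minimax Problem

Problems with few classes can be solved by a cutting plane method. We round its output to a grid, so that one random sample of classes is representative at every possible output.

**Proposition 3.** *For $\delta\in(0,1)$ there is a set $\mathcal G\subset\mathcal P$ of size at most $(20/\delta)^s$ with the following properties.*

1. *Every $\mathbf z\in\mathcal G$ has all coordinates at least $\delta/(7s)$. Every $\mathbf p\in\mathcal P$ has a $\mathbf z\in\mathcal G$ with $\mathbf z\ge\mathbf p/(1+\delta)$.*
2. *Let $\Phi$ be the maximum, or a positive linear combination, of the $J_k$ over a set $W$ of classes. Then $O(|W|s\ln(s/\delta))$ calls find $\mathbf z\in\mathcal G$ with $\Phi(\mathbf z)\le(1+\delta)\min_{\mathcal P}\Phi$.*

Algorithm 1 keeps a small working set of classes. Any one of its $r+1$ iterates may be very poor for some class. That class then joins the working set, so it is served well by every later iterate. Each class is thus served badly at most once, and averaging limits the damage.

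---

**Algorithm 1** ML-MKL by sampling and averaging

1. **Input:** number of passes $r$, accuracy $\delta$, failure probability $\beta$.
2. **Initialization:** let $t=\lceil\sqrt{m\ln(|\mathcal G|/\beta)}\rceil$, and let $W$ consist of $t$ independent uniformly random classes.
3. **For** $j=1,\dots,r$:
   - Compute $\mathbf z_j$ by applying Proposition 3 to $\max_{k\in W}J_k$.
   - Call every class at $\mathbf z_j$, and set $\tau_j=\max_{k\in W}J_k(\mathbf z_j)$.
   - Add to $W$ every class with $J_k(\mathbf z_j)>\tau_j$.
4. Compute $\mathbf z_{r+1}$ by applying Proposition 3 to $\max_{k\in W}J_k$.
5. **Output** $\mathbf q=(\mathbf z_1+\dots+\mathbf z_{r+1})/(r+1)$.

---

### 2.2 Complexity Analysis

**Theorem 1.** *Let $r\ge1$ be an integer and $\delta,\beta\in(0,1)$. The output of Algorithm 1 always has ratio at most $(1+\delta)(1+1/r)$. With probability at least $1-\beta$, the number of calls is*

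$$rm+O\!\left(r^2\sqrt m\,\Big(s\ln\frac{s}{\delta\beta}\Big)^{3/2}\right).$$

Our main result is that almost a whole additional pass does not improve this ratio. For $r=0$ we read $1+1/r$ as $\infty$.

**Theorem 2.** *Fix an integer $r\ge0$ and numbers $0<c<r+1$, $1\le\rho<1+1/r$ and $\beta\in(0,1)$. There are $s$ and $m_0$ such that the following holds for all $m\ge m_0$. For every randomized wrapper with at most $cm$ calls, there is an instance with $s$ kernels, $m$ classes and $2m+1$ examples on which it attains ratio at most $\rho$ with probability at most $\beta$.*

Let $c^*(\varepsilon)$ be the infimum of the numbers $c$ with this property: for every fixed $s$ and all sufficiently large $m$, some wrapper with at most $cm$ calls attains ratio $1+\varepsilon$ on every instance with probability at least $1/2$.

**Corollary 1.** *If $\varepsilon>0$ and $1/\varepsilon$ is not an integer, then*

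$$c^*(\varepsilon)=\lceil1/\varepsilon\rceil .$$

*The value is unchanged if $1/2$ is replaced by any constant in $(0,1)$.*

This follows from Theorem 1 with $r=\lceil1/\varepsilon\rceil$ and small $\delta$, and from Theorem 2 with $r=\lfloor1/\varepsilon\rfloor$.

The random sample in Algorithm 1 is a vanishing fraction of the classes, but randomness cannot be dispensed with.

**Theorem 3.** *Let $s\ge4$.*

1. *If $T\ge m\ge\log_4s$, every deterministic wrapper with $T$ calls has ratio at least $m\lfloor\log_4s\rfloor/(75T)$ on some instance.*
2. *For an absolute constant $c_0$, if $m\ge c_0s\ln^2s$ and $T\ge3m$, some deterministic wrapper with $T$ calls has ratio $O(1+m(\ln s)/T)$ on every instance.*

Finally, the growth of $c^*(\varepsilon)$ is caused by the maximum in (2).

**Theorem 4.** *For the sum problem and $\varepsilon,\beta\in(0,1)$, a randomized wrapper attains ratio $1+\varepsilon$ with probability at least $1-\beta$ using $m+\mathrm{poly}(s,1/\varepsilon,\ln(1/\beta))$ calls.*

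## 3 Hard Instances

### 3.1 Data sets and kernels

Proposition 2 and Theorems 2 and 3 use the same one-versus-all design. Class $k$ has $d$ positive examples $(k,1),\dots,(k,d)$, and all other examples are negative for it. One further *background* example is negative for every class. Thus $n=md+1$.

Fix $\eta\in(0,1)$ and attach a vector $\psi^{k,i}\in[\eta,\infty)^s$ to example $(k,i)$. Let $\phi^{a,k}\in\mathbb R^n$ have entry $\psi^{k,i}_a$ at $(k,i)$ for each $i$, and zeros elsewhere. Define

$$\mathbf K^a=\eta^{-1}\mathbf 1\mathbf 1^\top+\sum_{k=1}^m\phi^{a,k}(\phi^{a,k})^\top,\qquad C=3/\eta^2.\tag3$$

Any other value of $C$ can be obtained by rescaling the kernels, which leaves ratios unchanged. Write $\langle\psi,\psi'\rangle_{\mathbf p}=\sum_ap_a\psi_a\psi'_a$, and let

$$u_k(\mathbf p)=\min\Big\{\Big\|\sum_i\lambda_i\psi^{k,i}\Big\|_{\mathbf p}^2:\ \boldsymbol\lambda\ge0,\ \mathbf 1^\top\boldsymbol\lambda=1\Big\}.\tag4$$

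**Lemma 1.** *We have $J_k(\mathbf p)=\eta/2+2/u_k(\mathbf p)$. The answer to $(k,\mathbf p)$ does not depend on the vectors of other classes. Moreover, suppose that $\bar\psi$ minimizes $\|\cdot\|_{\mathbf p}$ over $\mathrm{conv}\{\psi^{k,i}:i\in I\}$ and that*

$$\langle\bar\psi,\psi^{k,i}\rangle_{\mathbf p}>\|\bar\psi\|_{\mathbf p}^2\qquad\text{for all }i\notin I.\tag5$$

*Then the answer is determined by $k$, $\mathbf p$ and the vectors indexed by $I$.*

*Proof.* First ignore the upper bound $C$. Let $\alpha_+$ and $\alpha_-$ be the total weights on the positive and negative examples of class $k$. The objective in (1) is

$$\alpha_++\alpha_--\frac{(\alpha_+-\alpha_-)^2}{2\eta}-\frac12\sum_{k'}\Big\|\sum_i\alpha_{(k',i)}\psi^{k',i}\Big\|_{\mathbf p}^2 .$$

All the vectors are strictly positive. Hence moving weight from a class $k'\ne k$ to the background strictly increases the objective. The best background weight is then $\alpha_++\eta$. With $\alpha_{(k,i)}=\alpha_+\lambda_i$, the objective becomes

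$$\frac\eta2+2\alpha_+-\frac{\alpha_+^2}2\Big\|\sum_i\lambda_i\psi^{k,i}\Big\|_{\mathbf p}^2 .$$

Its maximizers have $\alpha_+=2/u_k(\mathbf p)$ and $\boldsymbol\lambda$ optimal in (4). They satisfy the box constraint because $u_k\ge\eta^2$. This proves the first two claims.

For the last claim, optimality of $\bar\psi$ gives $\langle\bar\psi,\psi^{k,i}\rangle_{\mathbf p}\ge\|\bar\psi\|_{\mathbf p}^2$ for $i\in I$. By (5), a convex combination $\psi$ with positive weight outside $I$ has $\langle\bar\psi,\psi\rangle_{\mathbf p}>\|\bar\psi\|_{\mathbf p}^2$. Cauchy–Schwarz then gives $\|\psi\|_{\mathbf p}>\|\bar\psi\|_{\mathbf p}$. So the minimizers of (4) are exactly those of the problem restricted to $I$. The returned kernel entries involve only these examples and the background. ∎

### 3.2 Fewer calls than classes

*Proof of Proposition 2.* Take $d=1$. Choose a class $\kappa$ and a kernel $w$ independently and uniformly. The vector of class $\kappa$ is $1$ at coordinate $w$ and $\eta$ elsewhere. Every other class has the vector $\mathbf 1/\eta$.

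For both objectives, the optimum is at most $2+3m\eta$, and the value at $\mathbf q$ is at least $2/(q_w+\eta^2)$. Fix $\rho'$ with $\rho<\rho'<\lfloor\rho\rfloor+1$. For small enough $\eta$, ratio at most $\rho$ forces $q_w\ge1/\rho'$. At most $\rho$ coordinates of $\mathbf q$ are this large.

Consider the run in which every class answers as if its vector were $\mathbf 1/\eta$. It is independent of $(\kappa,w)$. It calls $\kappa$ with probability at most $T/m$, and otherwise agrees with the true run. Its output has $q_w\ge1/\rho'$ with probability at most $\rho/s$. Averaging over $(\kappa,w)$ gives the required instance. ∎

*Remark.* The same argument applies to the additive bound of [1]. Take $n=m$ a power of two, $s=2$, $C=1$, and let the labels be the rows of a Hadamard matrix. Let $\mathbf K^w=\mathbf I$, and let the other kernel be $\mathbf I-\mathbf y^\kappa(\mathbf y^\kappa)^\top/n$. Every class $k\neq\kappa$ has $\boldsymbol\alpha=\mathbf 1$ and $J_k=g_1=g_2=n/2$, while $J_\kappa(\mathbf p)=n-np_w/2$. A method that uses only $\boldsymbol\alpha$, $J_k$ and $\mathbf g$ therefore has expected gap at least $(1-T/m)n/4$. At $T=m/2$ this is not $O(nm^{1/3}\sqrt{(\ln m)/T})$.

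### 3.3 Randomized wrappers

We prove Theorem 2. The instance contains chains of $r+1$ special classes, which in effect must be found in order. A single chain is typically completed in about half of $r+1$ passes. We therefore use many independent chains, so that the slowest one needs almost all $r+1$ passes. The chains act on different coordinates of the kernel index, so progress on one cannot compensate for another.

**Construction.** Put $h=r+1$. Choose $\eta$ so small that

$$(1+\eta)\Big(\frac r{r+1}+4\eta\Big)<\frac1\rho.\tag6$$

Let $L$ and $A$ be integers, to be fixed at the end. The kernels are indexed by arrays $a\in[A]^{L\times h}$, so $s=A^{Lh}$. Draw a secret array $w$ uniformly. For $l\le L$ and $j\le h$, let

$$E_{l,j}=\{a:\ a_{l,i}=w_{l,i}\text{ for all }i<j,\ \ a_{l,j}\ne w_{l,j}\}.$$

Independently draw uniform classes $\kappa_{l,j}\in[m]$.

Every class has $d=2$ vectors, the first of which is $\mathbf 1$. The second vector of class $\kappa_{l,j}$ is

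$$(1+\eta)\mathbf 1-\mathbf 1_{E_{l,j}} .$$

All other classes are *ordinary* and have second vector $(1+\eta)\mathbf 1$. If two of the $\kappa_{l,j}$ coincide, we make every class ordinary. This has probability at most $(Lh)^2/m$.

When the $\kappa_{l,j}$ are distinct, Lemma 1 gives three facts.

- **(a)** The array $w$ lies in no $E_{l,j}$. Putting all weight on kernel $w$ gives $u_k=1$ for every $k$, so $\mathrm{OPT}\le2(1+\eta)$.
- **(b)** If $\mathbf p(E_{l,j})<\eta$, then class $\kappa_{l,j}$ answers at $\mathbf p$ exactly as an ordinary class would. In both cases (5) holds with $\bar\psi=\mathbf 1$.
- **(c)** Using the second vector in (4) gives $u_{\kappa_{l,j}}(\mathbf q)\le1-\mathbf q(E_{l,j})+3\eta$.

**An idealized run.** Fix the coins of the wrapper. Each chain $l$ has a pointer $i_l$, initially $1$. On a call $(k,\mathbf p)$, every chain with $i_l\le h$ and $\kappa_{l,i_l}=k$ declares the pair $(l,i_l)$ *found*, discloses $w_{l,i_l}$, and advances its pointer by one. A pointer advances at most once per call. If $k$ is the class of a found pair, the call is answered with the vectors of that pair, taking the first such pair if there are several. These vectors depend only on disclosed symbols. Every other call receives the ordinary answer.

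Condition on the history of this run, including the findings and disclosures. The following variables are then independent:

- the undisclosed symbols of $w$, each uniform in $[A]$;
- the classes $\kappa_{l,j}$ with $j>i_l$, each uniform in $[m]$;
- the classes $\kappa_{l,i_l}$ of unfinished chains, each uniform among the classes not called since that pointer took its current value.

Indeed, the history constrains the variables of unfound pairs only through these exclusions.

**Comparison with the true run.** Suppose the $\kappa_{l,j}$ are distinct. By (b), the two runs agree unless the idealized run makes a call $(\kappa_{l,j},\mathbf p)$ with $j>i_l$ and $\mathbf p(E_{l,j})\ge\eta$, where $i_l$ is the pointer before the call.

For $j>i_l$, the set $E_{l,j}$ lies in $\{a:a_{l,i_l}=w_{l,i_l}\}$, whose conditional expected $\mathbf p$-mass is $1/A$. By Markov's inequality and independence, a given call and pair cause a discrepancy with probability at most $1/(mA\eta)$. There are at most $hm$ calls and $Lh$ pairs. The total probability is therefore at most $Lh^2/(A\eta)$.

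**Some chain is unfinished.** Suppose $b$ distinct classes have been called without success since pointer $i_l$ took its current value. A call to a further class finds $(l,i_l)$ with conditional probability $1/(m-b)$, independently across chains.

The idealized run therefore has the same law under the following rule. Draw independent uniform $X_{l,j}\in[m]$ in advance, and declare $(l,j)$ found at the $X_{l,j}$-th distinct class called while $i_l=j$.

Finishing chain $l$ takes at least $\sum_jX_{l,j}$ calls. This sum exceeds $cm$ if every term exceeds $cm/h$, which has probability at least

$$\pi=(1-c/h)^h>0.$$

These events are independent over $l$. Hence all chains finish with probability at most $(1-\pi)^L$.

**The output.** Let $\mathbf q$ be the output of the idealized run, and let $l$ be the first unfinished chain. The symbol $w_{l,h}$ is undisclosed. Except with probability at most $1/(A\eta)$, the set $\{a:a_{l,h}=w_{l,h}\}$ has $\mathbf q$-mass below $\eta$.

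The sets $E_{l,1},\dots,E_{l,h}$ cover its complement, so one of them has mass at least $(1-\eta)/h$. By (c), some class has

$$u_k(\mathbf q)\le\frac r{r+1}+4\eta .$$

By Lemma 1, (a) and (6), the ratio then exceeds $\rho$.

Altogether, the true run succeeds with probability at most

$$(1-\pi)^L+\frac{Lh^2+1}{A\eta}+\frac{(Lh)^2}m .$$

Choose $L$, then $A$, then $m_0$ so that each term is at most $\beta/3$. The bound holds for every choice of the coins. Averaging over the coins and then fixing a suitable instance proves Theorem 2. ∎

### 3.4 Deterministic wrappers

We prove part 1 of Theorem 3. The adversary builds the vectors during the run, in such a way that later vectors never affect earlier answers.

**Construction.** Put $D=\lfloor\log_4s\rfloor$, $B=\lceil T/D\rceil\le2T/D$ and $\eta=2^{-D}$. Divide the calls into stages $t=0,\dots,D-1$ of at most $B$ calls each. We build nested sets $[s]=S_0\supset S_1\supset\dots\supset S_{D+1}$.

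For a call $e=(k,\mathbf p)$ in stage $t$ with $\mathbf p(S_t)>0$, let $\mu_e$ be $\mathbf p$ conditioned on $S_t$. If $\mathbf p(S_t)=0$, put $\mu_e=0$. Let $\nu_t$ be the sum of the $\mu_e$ over all calls in stages up to $t$.

At the end of stage $t$, let $S_{t+1}$ consist of the $\lfloor|S_t|/2\rfloor$ elements of $S_t$ with least $\nu_t$-weight. Then $\nu_{t+1}(S_{t+1})\le\nu_t(S_t)/2+B$, so

$$\nu_t(S_t)\le2B\qquad(0\le t\le D).\tag7$$

We have $|S_D|\ge2^D$. After the wrapper outputs $\mathbf q$, choose $w\in S_D$ with $q_w\le2^{-D}$, and set $S_{D+1}=\{w\}$.

Say that class $k$ is *raised at $t$* if some call $e$ to $k$ in a stage up to $t$ has $\mu_e(S_t)\ge1/2$. By (7), at most $4B$ classes are raised at each $t$.

Let $\chi^{k,0}=\mathbf 1$. Obtain $\chi^{k,t+1}$ from $\chi^{k,t}$ by changing its entries on $S_t\setminus S_{t+1}$ to $2$ if $k$ is raised at $t$, and to $\eta$ otherwise. Fix $1=b_0<\dots<b_{D+1}=\sqrt2$, and give class $k$ the $D+2$ vectors

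$$\psi^{k,t}=b_t\chi^{k,t},\qquad t=0,\dots,D+1 .$$

A call in stage $t$ is answered using only the vectors with indices $0,\dots,t$, which are already defined.

**Consistency.** Consider a call $e=(k,\mathbf p)$ in stage $t$, and let $t'>t$. We claim that

$$\sum_{a\in S_t}p_a(\chi^{k,t'}_a-1)\ge0.\tag8$$

This is trivial if $\mathbf p(S_t)=0$. If $\mu_e(S_j)\ge1/2$ for all $t\le j\le t'$, then $\chi^{k,t'}\ge1$ on $S_t$. Otherwise, let $j\le t'$ be the first index after $t$ with $\mu_e(S_j)<1/2$. Then $\chi^{k,t'}=2$ on $S_t\setminus S_j$, which has $\mu_e$-mass above $1/2$. This proves (8).

Let $\bar\psi$ minimize $\|\cdot\|_{\mathbf p}$ over the convex hull of $\psi^{k,0},\dots,\psi^{k,t}$. It is constant on $S_t$, and $\chi^{k,t'}$ agrees with $\chi^{k,t}$ outside $S_t$. Hence (8) gives

$$\langle\bar\psi,\psi^{k,t'}\rangle_{\mathbf p}\ \ge\ \frac{b_{t'}}{b_t}\langle\bar\psi,\psi^{k,t}\rangle_{\mathbf p}\ >\ \|\bar\psi\|_{\mathbf p}^2 .$$

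By Lemma 1, every answer given is the true answer in the final instance.

**The output.** All $\chi^{k,t}$ equal $1$ at $w$, so $\mathrm{OPT}\le2+\eta/2\le9/4$. For $a\ne w$, the average of $(\chi^{k,D+1}_a)^2$ over $k$ is at most $16B/m+\eta^2$. Using the last vector of each class in (4),

$$\min_ku_k(\mathbf q)\le2\Big(\frac{16B}m+\eta^2+2^{-D}\Big)\le\frac{66\,T}{mD}.$$

Here we used $\eta^2+2^{-D}\le1/D$ and $T\ge m$. Thus $F(\mathbf q)\ge mD/(33T)$, and the ratio is at least $mD/(75T)$. ∎

## 4 Conclusion and Future Work

We have determined the number of SVM calls per class that wrappers need for worst-class ML-MKL, in the limit of many classes and for the worst fixed number of kernels. One call per class gives a ratio arbitrarily close to 2. Further improvement comes only with whole passes, and $r$ passes give $1+1/r$. What can be made sublinear in $m$ is the work beyond these passes.

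Three questions remain. First, Theorem 2 uses a very large constant $s$, and the exact tradeoff for moderate $s$ is open. Second, when $1/\varepsilon$ is an integer, our results give only $1/\varepsilon\le c^*(\varepsilon)\le1/\varepsilon+1$. Third, the lower bounds do not cover methods that read kernel entries outside the support vectors.

## Supplement: Remaining Proofs

### A. Proposition 1

Item 1 holds because (1) is a maximum of affine functions of $\mathbf p$, and a small positive $\boldsymbol\alpha$ has positive value.

For item 2, let $\boldsymbol\alpha$ be feasible. Its value at $\mathbf q$ is at most $\lambda$ times the value of the feasible point $\boldsymbol\alpha/\lambda$ at $\mathbf p$.

For item 3, let $\boldsymbol\alpha$ be the returned maximizer, and put $\sigma=\mathbf 1^\top\boldsymbol\alpha=J_k(\mathbf p)+\mathbf g^\top\mathbf p$. Let $\theta=2J_k(\mathbf q)/\sigma\le1$. Feasibility of $\theta\boldsymbol\alpha$ gives $J_k(\mathbf q)\ge\theta\sigma-\theta^2\mathbf g^\top\mathbf q$. Therefore

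$$\mathbf g^\top\mathbf q\ge\frac{\sigma^2}{4J_k(\mathbf q)}\ge\frac{J_k(\mathbf p)}{J_k(\mathbf q)}\,\mathbf g^\top\mathbf p .$$

The middle term is positive, so $\mathbf g\neq0$. ∎

### B. Proposition 3

Let $\xi=\delta/5$ and $M=\lceil s/\xi\rceil$, so that $M+s\le7s/\delta$. Let $\mathcal G$ consist of the points of $\mathcal P$ whose coordinates are positive integer multiples of $1/(M+s)$. Then $|\mathcal G|\le\binom{M+s}s\le(20/\delta)^s$.

Given $\mathbf p$, the integers $\lfloor Mp_a\rfloor+1$ sum to at most $M+s$. Increasing them until their sum is $M+s$ and normalizing gives $\mathbf z\in\mathcal G$ with $\mathbf z\ge\mathbf p/(1+\xi)$. This proves item 1.

For item 2, let $\Phi^*=\min_{\mathcal P}\Phi$ and $\mathcal P'=\{(\mathbf p+\xi\mathbf 1/s)/(1+\xi):\mathbf p\in\mathcal P\}$. By Proposition 1,

$$\min_{\mathcal P'}\Phi\le(1+\xi)\Phi^*,\qquad\max_{\mathcal P'}\Phi\le(2s/\xi)\Phi^*.$$

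We use the center of gravity method [12, Theorem 2.1]. For a convex function on a $d$-dimensional convex body, $N$ evaluations of the value and a subgradient give error at most $(1-1/e)^{N/d}$ times the range of the function.

Thus $O(s\ln(s/\delta))$ evaluations, each costing $|W|$ calls, find a point of value at most $(1+2\xi)\Phi^*$. Rounding it to $\mathcal G$ gives value at most $(1+\xi)(1+2\xi)\Phi^*\le(1+\delta)\Phi^*$. ∎

### C. Theorem 1

Call an index $j$ *bad* for class $k$ if $J_k(\mathbf z_j)>(1+\delta)\mathrm{OPT}$. If $k\in W$ when $\mathbf z_j$ is computed, then $j$ is not bad for $k$. If $j\le r$ is bad for $k$, then $J_k(\mathbf z_j)>\tau_j$, so $k$ enters $W$ and stays there. Each class therefore has at most one bad index.

Fix $k$, and let $\bar{\mathbf z}$ be the average of $r$ iterates whose indices are not bad for $k$. Convexity gives $J_k(\bar{\mathbf z})\le(1+\delta)\mathrm{OPT}$. Since $\mathbf q\ge\frac r{r+1}\bar{\mathbf z}$, Proposition 1 gives the claimed ratio.

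To count calls, suppose first that $t\le m$. For each $\mathbf z\in\mathcal G$, fix a set of $t$ classes with the largest values $J_k(\mathbf z)$. The initial sample meets all these sets with probability at least $1-|\mathcal G|e^{-t^2/m}\ge1-\beta$. In that event, each pass adds fewer than $t$ classes to $W$. The same is trivially true if $t>m$.

Hence $|W|\le(r+1)t$ throughout. The $r$ passes cost $rm$ calls, and the $r+1$ applications of Proposition 3 cost $O(r^2ts\ln(s/\delta))$ calls. ∎

### D. Theorem 3, part 2

**A scanning procedure.** Given a level $\tau>0$ and an integer $R\ge1$, put $\Lambda=2+2(\ln s)/R$. Start from $\mathbf x=\mathbf 1/s$ and make $R$ sweeps through the classes. At class $k$, call $(k,\mathbf p)$ with $\mathbf p=\mathbf x/\|\mathbf x\|_1$, and proceed as follows.

- If $J_k(\mathbf p)\le\Lambda\tau$, accept the class and move on.
- Otherwise, abort if $\mathbf g=0$. If $\mathbf g\ne0$, multiply each $x_a$ by $1+g_a/\|\mathbf g\|_\infty$. Abort if now $\|\mathbf x\|_1>e^R$, and call $k$ again if not.

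Every update doubles some coordinate, so there are $O(s(R+\ln s))$ updates.

*If $\mathrm{OPT}\le\tau$, the procedure does not abort.* Let $\mathbf p^*$ be optimal. Proposition 1(3) applies with $\mathbf q=\mathbf p^*$ to every rejected call, so $\mathbf g\ne0$. The update multiplies $\|\mathbf x\|_1$ by $1+\omega$, where $\omega=\mathbf g^\top\mathbf p/\|\mathbf g\|_\infty$. Since $\ln(1+v)\ge v/2$ on $[0,1]$, it increases $\sum_ap^*_a\ln x_a$ by at least

$$\frac{\mathbf g^\top\mathbf p^*}{2\|\mathbf g\|_\infty}\ge\frac\Lambda2\,\omega\ge\frac\Lambda2\ln(1+\omega).$$

Consequently,

$$-\ln s+\frac\Lambda2\ln\|\mathbf x\|_1\le\sum_ap^*_a\ln x_a\le\ln\|\mathbf x\|_1,$$

which gives $\|\mathbf x\|_1\le e^R$.

*If the procedure does not abort, it finds a point with $F\le e\Lambda\tau$.* In some sweep, $\|\mathbf x\|_1$ grows by a factor of at most $e$. The coordinates of $\mathbf x$ never decrease, so the last point of that sweep is at least $1/e$ times every point used in it. Proposition 1(2) gives the bound.

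**A first estimate.** One pass computes $\tau_0=F(\mathbf 1/s)/s$, which satisfies $\tau_0\le\mathrm{OPT}\le s\tau_0$. Run the procedure with $R=1$ and level $\tau_0$. After each abort, double the level, reset $\mathbf x$, and resume at the current class.

Let $\tau_0,\dots,\tau_I$ be the levels used. Then $I=O(\ln s)$ and $\tau_I\le2\,\mathrm{OPT}$. Let $\mathbf p_i$ be the last point called at level $\tau_i$. A class accepted at that level has $J_k(\mathbf p_i)\le e\Lambda\tau_i$. By Proposition 1(2), the point $\mathbf q=\sum_i\tau_i\mathbf p_i/\sum_i\tau_i$ has $F(\mathbf q)\le2e\Lambda\tau_I$.

With $\ell=\tau_I/2$ and $\Gamma=8e(1+\ln s)$, we have obtained

$$\ell\le\mathrm{OPT},\qquad F(\mathbf q)\le\Gamma\ell.\tag9$$

The cost is $2m+O(s\ln^2s)$ calls, which is at most $5m/2$ for large $c_0$.

**Refinement.** Suppose (9) holds with $\Gamma\ge16e$. Run the procedure with $\tau=2\ell$ and $R=\lceil16e(\ln s)/\Gamma\rceil$, so that $\Lambda\le\Gamma/(4e)$. If it aborts, we may double $\ell$. Otherwise it finds a point of value at most $\Gamma\ell/2$. In both cases (9) now holds with $\Gamma/2$.

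Since $\Gamma=O(\ln s)$ throughout, this step costs $O(m(\ln s)/\Gamma)$ calls, and these bounds form a geometric series. At least $T/6$ calls remain after the first estimate. We continue until $\Gamma<16e$ or the bound for the next step exceeds the remaining budget. At that point $\Gamma=O(1+m(\ln s)/T)$. ∎

### E. Theorem 4

Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Call every class at $\mathbf 1/s$, and put $Z=\sum_kJ_k(\mathbf 1/s)$. Draw a class $k$ with probability $J_k(\mathbf 1/s)/Z$, and define $Y(\mathbf z)=J_k(\mathbf z)/J_k(\mathbf 1/s)$. By Propositions 1 and 3, for $\mathbf z\in\mathcal G$,

$$\frac1s\le Y(\mathbf z)\le\frac7\delta,\qquad\mathrm E\,Y(\mathbf z)=\frac1Z\sum_kJ_k(\mathbf z).$$

Let $\Phi$ be the average of $N=O(s\delta^{-3}\ln(2|\mathcal G|/\beta))$ independent copies of $Y$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\beta$ the function $\Phi$ is within a factor $1\pm\delta$ of its mean on all of $\mathcal G$.

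Apply Proposition 3 to $\Phi$, and compare the result with the grid rounding of an optimal point. The ratio is at most $(1+\delta)^3/(1-\delta)\le1+\varepsilon$. The total number of calls is $m+O(Ns\ln(s/\delta))$. ∎
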